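# What Must Be Shared? Tight Bounds for Distributed Bayesian Network Learning with Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Several data holders want to learn one Bayesian network from the union of their records, without a trusted curator and without cryptography. Digalakis proposed three differentially private protocols for this task and asked what the holders should share. We determine the best accuracy that any protocol can reach.

Consider $N$ binary attributes, a fixed in-degree $k$, and low-order marginals bounded away from zero. Suppose that $n$ records are split arbitrarily among $2\le M\le 2^N$ holders, with $n/M\ge N^{k+1}/\varepsilon$ records each. Under $\varepsilon$-differential privacy, the optimal loss in log-likelihood per record is
$$\Theta\!\left(\frac{\sqrt M\,N^{k/2+2}}{n\varepsilon}\right).$$
The lower bound allows unlimited interaction and computation, and it holds even though only the graph is output. A trusted curator loses just $O(N^2\log N/(n\varepsilon))$, so dividing the data between two holders already has a polynomial cost. We also prove nearly tight bounds for approximate privacy and for communication.

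## 1 Introduction

> "Three may keep a secret, if two of them are dead."
> *Benjamin Franklin*

A dependence between medical attributes may become apparent only when several hospitals combine their records. If the hospitals trust a common curator, finding such dependences privately is cheap. The curator can select a good one from a long list, at a cost logarithmic in the length of the list.

Without a curator, each hospital must protect everything it says. It can publish noisy statistics for the entire list, but the noise then grows polynomially with the length. One would hope that votes, nominations or a longer conversation could recover most of the curator's advantage. We show that, in the worst case, they cannot.

### 1.1 The Question

Digalakis [7] studies this problem for Bayesian networks of in-degree $k$. His first protocol shares all $(k+1)$-way frequency tables, with Laplace noise of order $N^{k+1}/\varepsilon$. Under regularity conditions, he shows that the noise is asymptotically harmless for entropy estimation once
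$$\varepsilon=\omega\big(\sqrt{M/n}\;N^{k+1}\,|\log p_{\min}|\big),\tag{1}$$
where $p_{\min}$ is the smallest probability in a table. To avoid the factor $N^{k+1}$, he proposes two heuristics, which share votes and local models respectively. He leaves the use of a linear scoring function as an open question.

We ask how much of the factor $\sqrt M\,N^{k+1}$ is unavoidable. The answer is $\sqrt M\,N^{k/2+1}$ per attribute.

### 1.2 Organization & Contributions

In **Section 2**, we define the model and review earlier work.

In **Section 3**, we give an $\varepsilon$-differentially private protocol that loses $O(\sqrt M N^{k/2+2}/(n\varepsilon))$ in log-likelihood per record. Known mechanisms for query release give this rate up to logarithmic factors, which our protocol removes.

In **Section 4**, we prove the lower bounds, which are our main contribution.

- Under $\varepsilon$-differential privacy, the rate above is optimal up to a constant factor, simultaneously in $N$, $M$, $n$ and $\varepsilon$ (Theorem 4.2).
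- Under $(\varepsilon,\delta)$-differential privacy with small $\delta$, the optimal rate is $\sqrt M N^{(k+3)/2}/(n\varepsilon)$, up to a factor $O(\sqrt{\log(1/\delta)})$ (Theorem 4.3).
- Even without privacy, the holders must send $\Omega(MN^{k+1})$ bits if the loss is to vanish as $n$ grows (Theorem 4.4).

In **Sections 5 and 6**, we draw the consequences for [7] and list what remains open.

## 2 Differential Privacy in the Distributed Model

| Notation | Description |
|---|---|
| $X_1,\dots,X_N$ | Attributes, with values in $\{-1,1\}$ |
| $k$ | Largest allowed in-degree |
| $M$ | Number of data holders |
| $D_j$ | Dataset of holder $j$ |
| $n$, $s=n/M$ | Number of records in total, and per holder |
| $\hat p$ | Empirical distribution of all $n$ records |
| $\Pi$ | Transcript of a protocol |
| $\chi_A(x)$ | The product $\prod_{i\in A}x_i$ |

Throughout, $k\ge1$ is fixed, $N$ is sufficiently large in terms of $k$, $2\le M\le 2^N$, and $0<\varepsilon\le1$. Unspecified constants depend only on $k$, and $o(1)$ refers to $N\to\infty$. Logarithms are natural.

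### 2.1 Basic Definitions

**Definition 2.1 (Score and excess).** A *structure* $G$ is a directed acyclic graph on the attributes with in-degree at most $k$. The *family* of $X_i$ is $\{X_i\}\cup\mathrm{Pa}(X_i)$. The score and excess of $G$ under a distribution $p$ are
$$\ell(G;p)=\sum_{i=1}^N I_p(X_i;\mathrm{Pa}(X_i)),\qquad \mathrm{Ex}(G;p)=\max_{G'}\ell(G';p)-\ell(G;p).$$

The $N$ families of a structure are distinct, by acyclicity. With maximum-likelihood parameters, $\mathrm{Ex}(G;\hat p)$ is the log-likelihood per record lost by choosing $G$.

**Definition 2.2 (Protocol).** A protocol has finitely many rounds. In each round, the transcript so far determines a speaker, who is a holder or the analyst. The speaker publishes a message that depends on the transcript, its private coins and its own data. The analyst has no data. The output is a structure determined by the transcript. The protocol is $(\varepsilon,\delta)$-differentially private if
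$$\mathbb P(\Pi\in E\mid D)\le e^\varepsilon\,\mathbb P(\Pi\in E\mid D')+\delta$$
for all events $E$ and all inputs $D,D'$ that differ in the value of one record. We omit $\delta$ when it is zero.

This covers all three protocols of [7]. The probability of any full or partial transcript factorizes as
$$\mathbb P(\tau\mid D_1,\dots,D_M)=A_0(\tau)\prod_{j=1}^M A_j(\tau,D_j).\tag{2}$$
For continuous messages, read probabilities as densities and sums as integrals. Densities exist because there are finitely many inputs.

Like [7], we use a lower bound on table entries. Fix $0<p_{\min}\le2^{-k-3}$.

**Definition 2.3 (Accuracy).** A distribution is *regular* if all entries of all its $(k+1)$-way marginals are at least $p_{\min}$. A protocol *achieves excess* $\alpha$ if, whenever $\hat p$ is regular, its output satisfies $\mathrm{Ex}(G;\hat p)\le\alpha$ with probability at least $2/3$.

Privacy is required on all inputs. No assumption is made about which holder has which records.

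To score a noisy table, we use $I(X;\mathrm{Pa})=H(X)+H(\mathrm{Pa})-H(X,\mathrm{Pa})$ and clip each argument of $-x\log x$ to $[p_{\min},1]$. This *clipped score* is exact on regular distributions. Marginalization contracts the $\ell_1$ norm, so the clipped score is Lipschitz in the $\ell_1$ norm of the table, with constant
$$\Lambda=3(1+\log(1/p_{\min})).$$

There are at most $N^{kN}$ structures, and the total clipped score has sensitivity at most $2\Lambda N/n$. A trusted curator therefore achieves excess $O(\Lambda N^2\log N/(n\varepsilon))$ with the exponential mechanism [14].

### 2.2 Structure Learning with Differential Privacy

Zhang et al. [20] introduce PrivBayes, which selects parent sets with the exponential mechanism. Su et al. [16] distribute it with the help of cryptography, which Digalakis [7] avoids. Fassy El Fehri et al. [8] develop a private federated method for structure learning and compare it experimentally with sharing noisy covariance matrices. For a trusted curator, Zhang et al. [19] prove lower bounds for learning Markov random fields. We know of no earlier lower bound that separates a few holders from a trusted curator for Bayesian network structure learning.

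### 2.3 Selection, Query Release and Communication

Ullman [17] proves that selection is expensive when each holder has a single record. Asi et al. [1] study selection through restricted federated interfaces. In our setting there may be only two holders, each with an arbitrarily large dataset.

McGregor et al. [13] connect two-party privacy with information cost. Bar-Yossef et al. [3] give the information-theoretic proof of the set disjointness lower bound. Woodruff and Zhang [18] and Braverman et al. [4] prove multiparty lower bounds for weak signals spread over many players.

The mechanism of Hardt and Talwar [11] answers $K$ fixed linear queries on a universe of size $U$ with error about $\sqrt{K\log U}/\varepsilon$. This already improves the noise in [7] to $N^{k/2+1}/\varepsilon$, up to logarithmic factors. Fitzsimons [9] obtains the square-root rate for small datasets. Zou [21] does so efficiently, by adding Laplace noise to the input of an adaptive mechanism. Our protocol uses a sparse form of this input smoothing.

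### 2.4 Our Approach

A lower bound for releasing tables does not suffice, because a structure has only $O(N\log N)$ bits. Instead, we hide a set disjointness problem with about $N^{k+1}$ coordinates among nearly tied parent sets. Any good structure must contain many of the intersections.

The overall plan follows [3] and [13]. Two further steps give the sharp rate.

- **The exponent of $N$.** We encode all coordinates in the same $t$ records, each as a correlation of order $N^{-k/2}$. Privacy limits the information about these records to $\varepsilon t$. We can thus take $t$ of order $N^{k+1}/\varepsilon$ and hide counts of order $N^{k/2+1}/\varepsilon$.
- **The factor $\sqrt M$.** We spread each of the two inputs over half the holders, masked by Gaussian vectors that sum to zero. Independent masks would create accidental high scores and cost a logarithmic factor. We control the dependent masks with the Brascamp–Lieb inequality.

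## 3 Sharing Smoothed Sufficient Statistics

Set
$$\beta=\frac{4^{-N}}{10},\qquad \lambda=\frac\varepsilon6,\qquad \sigma^2=\frac{36N^{k+1}\log(6/\beta)}{\varepsilon^2}.$$
Each holder views its dataset as a histogram on $\{-1,1\}^N$. To *measure* a set $A$ of attributes, every holder publishes the marginal of its histogram on $A$, with fresh $\mathcal N(0,\sigma^2)$ noise in each entry. The analyst adds these tables and divides by $n$.

**Algorithm 3.1: Sharing Smoothed Sufficient Statistics**

*Input:* Datasets $D_1,\dots,D_M$, degree $k$, privacy budget $\varepsilon$. *Output:* A structure.

1. Each holder independently perturbs each entry of its histogram. With probability $\beta$ it adds $\mathrm{Laplace}(0,1/\lambda)$ noise, and otherwise it leaves the entry unchanged.
2. Measure every nonempty set of at most $k+1$ attributes once.
3. For $i=1,\dots,N^k$:
   - Estimate each table by the average of its measurements so far.
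   - Let $G_i$ maximize the total clipped score under these estimates.
   - Measure each family of $G_i$ once more.
4. Return $G_i$ for a uniformly random $i$.

There are at most $2N^{k+1}$ measurements. Step 1 almost never changes anything, and it can be implemented by first sampling the number of changed entries. Its purpose is to make the privacy guarantee pure.

### 3.1 Privacy Analysis

**Lemma 3.1.** Let $\xi$ be the perturbation of one entry in step 1. For $B\in\mathbb R$ and $0\le\rho\le2\lambda^2/\log(6/\beta)$, the function
$$F(w)=\mathbb E\exp\big(B(w+\xi)-\rho(w+\xi)^2/2\big)$$
satisfies $|F'|\le3\lambda F$.

*Proof.* Shifting $w$ changes $B$ and rescales $F$. We may therefore take $w=0$ and, by symmetry, $B\ge0$. Let $J(w)$ be the same expectation with $\xi\sim\mathrm{Laplace}(0,1/\lambda)$. Convolution with this density gives $|J'|\le\lambda J$. At zero,
$$F=1-\beta+\beta J,\qquad |F'|\le(1-\beta)B+\lambda\beta J.$$
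This proves the claim if $B\le3\lambda$.

Otherwise, put $y=B/\lambda-2\ge1$ and $h=\log(6/\beta)$. For $0\le x\le h/\lambda$ we have $\rho x^2/2\le\lambda x$. Hence
$$J\ge\frac\lambda2\int_0^{h/\lambda}e^{y\lambda x}dx=\frac{e^{yh}-1}{2y}\ge\frac y2(e^h-1-h)\ge\frac{3y}{2\beta}.$$
Thus $B\le3y\lambda\le2\lambda\beta J$, and $|F'|\le3\lambda\beta J\le3\lambda F$. ∎

**Theorem 3.1.** Algorithm 3.1 is $\varepsilon$-differentially private.

*Proof.* Fix a transcript, which fixes the measured sets. Consider the likelihood of one holder's messages as a function of one entry of its perturbed histogram. That entry contributes to exactly one coordinate of each measurement. The likelihood is therefore proportional to $\exp(Bw-\rho w^2/2)$ for some $B$, with
$$\rho\le 2N^{k+1}/\sigma^2=2\lambda^2/\log(6/\beta).$$
Apply Lemma 3.1, and then average over the perturbations of the other entries. A unit change in one entry of the original histogram changes the holder's factor in (2) by a factor of at most $e^{3\lambda}$. Replacing a record changes two entries, and $6\lambda=\varepsilon$. ∎

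### 3.2 Accuracy Analysis

Step 3 prevents the analyst from repeatedly choosing families whose noise happens to be favorable. The accounting is in the style of minimax bandit analyses [2].

**Theorem 3.2.** Algorithm 3.1 achieves excess $O\big(\Lambda\sqrt M\,N^{k/2+2}/(n\varepsilon)\big)$.

*Proof.* With probability at least $1-M2^N\beta\ge9/10$, step 1 changes nothing. Condition on this event. Each measurement then has independent $\mathcal N(0,\nu^2)$ errors, where $\nu=\sigma\sqrt M/n$.

For each set $A$, draw an infinite sequence of measurement errors in advance. Let $e_{A,j}$ be the $\ell_1$ norm of the average of the first $j$, and put
$$W_A=\sum_{j\ge1}(e_{A,j}-\nu)_+.$$
Since $(x-\nu)_+\le x^4/\nu^3$ and $\mathbb E e_{A,j}^4=O(\nu^4/j^2)$, we have $\mathbb EW_A=O(\nu)$.

Fix an optimal structure $G^*$, and let $j(A,i)$ count the measurements of $A$ before iteration $i$. By the choice of $G_i$,
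$$\mathrm{Ex}(G_i;\hat p)\le\Lambda\sum_{A\in G^*}e_{A,j(A,i)}+\Lambda\sum_{A\in G_i}e_{A,j(A,i)},$$
where the sums range over families. Each term of the first sum is at most $\nu+W_A$. Over all iterations, each pair $(A,j)$ occurs at most once in the second sum, because a chosen family is measured again. The average excess is therefore at most
$$\Lambda\Big(2N\nu+\sum_{A\in G^*}W_A+N^{-k}\sum_AW_A\Big).$$
This has expectation $O(\Lambda N\nu)$, and $\sigma=O(N^{k/2+1}/\varepsilon)$. Markov's inequality completes the proof. ∎

Two variants will be useful for comparison.

- Returning $G_1$ needs only one message per holder. A union bound shows that it costs an extra factor $O(\sqrt{\log N})$.
- For $0<\delta\le1/2$, omit step 1 and replace $\log(6/\beta)$ by $\log(1/\delta)$. Gaussian composition [5] gives $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy with $\rho=2N^{k+1}/\sigma^2$. The protocol is then $(\varepsilon,\delta)$-private and achieves excess
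$$O\big(\Lambda\sqrt{M\log(1/\delta)}\,N^{(k+3)/2}/(n\varepsilon)\big).\tag{3}$$

## 4 Lower Bounds for Arbitrary Protocols

Decreasing $p_{\min}$ only makes the problem harder, so we take $p_{\min}=2^{-k-3}$. We first construct a random input. We then show that a protocol must reveal much information to be accurate on this input, and that a private protocol cannot do so.

### 4.1 A Distribution with Many Optimal Structures

Divide the attributes into a set $\mathcal W$ of $R=\lceil0.9N\rceil$ *weak* attributes and a set $\mathcal S$ of $N-R$ *strong* ones. Let $u$ be the uniform distribution. Under a second distribution $q$, all strong attributes equal $1$, and the weak attributes are independent with mean $1/2$. Put
$$p_w=wq+(1-w)u,\qquad w\in[1/3,1/2].$$

Call a structure *canonical* if, in some topological order, the strong attributes come first, and the $i$-th attribute has exactly $\min\{i-1,k\}$ parents, all strong. By symmetry, canonical structures have a common score $\ell_0$ under $p_w$. Call a family *bad* if it contains at least two weak attributes.

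**Lemma 4.1.** There is a constant $\gamma>0$ such that every structure $G$ satisfies
$$\ell(G;p_w)\le\ell_0-\gamma\cdot\#\{\text{bad families of }G\}.$$

*Proof.* Let $J_S(a,b)$ and $J_W(a,b)$ be the scores of a strong and of a weak attribute that has $a$ strong and $b$ weak parents. The attributes are independent given the mixture component. A weak attribute is distributed as a fresh strong attribute flipped with probability $1/4$. By data processing, adding a parent or replacing a weak parent by a strong one cannot decrease a score.

For either type of child $X$,
$$J(k,0)-J(k-1,1)=I(X;S_k\mid S_1,\dots,S_{k-1},S_k'),$$
where $S_1,\dots,S_k$ are strong and $S_k'$ is the noisy copy of $S_k$. This quantity is positive. Indeed, when all conditioning variables equal $1$, both components remain possible, and both $X$ and $S_k$ have different conditional means in the two components. By compactness, the difference is at least some $\gamma_0>0$ for all $w$. Every attribute thus scores at most its value $J(k,0)$, and at least $\gamma_0$ less if its family is bad.

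Let $T(a,b)$ be the sum of the entropies of $a$ strong and $b$ weak attributes, minus their joint entropy. Then
$$J_S(a,b)=T(a+1,b)-T(a,b),\qquad J_W(a,b)=T(a,b+1)-T(a,b),$$
$$\ell_0=T(k,0)+(N-R-k)J_S(k,0)+RJ_W(k,0).$$
Take a topological order of $G$, and suppose that $j$ of its first $k+1$ attributes are strong. These $k+1$ attributes score at most $T(j,k+1-j)$ in total.

If $j\ge k$, none of their families is bad, and this total is $T(k,0)+J(k,0)$ for the appropriate type. Bounding the other attributes individually proves the claim.

Suppose that $j<k$. For $j<i\le k$, the $i$-th strong attribute has at most $i-1$ strong parents, so it scores at most $J_S(i-1,k-i+1)$. Together with the first $k+1$ attributes, these attributes score at most
$$\begin{aligned}T(j,k+1-j)+\sum_{i=j+1}^kJ_S(i-1,k-i+1)&=T(k,0)+\sum_{i=j}^kJ_W(i,k-i)\\&\le T(k,0)+(k+1-j)J_W(k,0)-\gamma_0.\end{aligned}$$
This group has $k$ strong and $k+1-j$ weak attributes, and it loses at least $\gamma_0$ against the corresponding terms of $\ell_0$. Bounding the remaining attributes individually proves the claim with $\gamma=\gamma_0/(2k+1)$. ∎

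### 4.2 Writing a Vector into Records

Let $\mathcal V$ be the space of polynomials of degree at most $k$ on $\{-1,1\}^{\mathcal S}$. Norms refer to the uniform measure, and $P$ denotes orthogonal projection onto $\mathcal V$. We use the hypercontractive inequality $\|g\|_6\le5^{k/2}\|g\|_2$ for $g\in\mathcal V$ [15, Theorem 9.21].

The next lemma produces a bounded function with prescribed low-degree coefficients. It is a smooth version of the truncation method for Kashin representations [12].

**Lemma 4.2.** There are a constant $r\in(0,1)$ and functions $f_\theta:\{-1,1\}^{\mathcal S}\to[-1/2,1/2]$, indexed by $\theta\in\mathcal V$, such that:

1. $Pf_\theta=\theta$ whenever $\|\theta\|_2\le r$.
2. $\|f_\theta-f_{\theta'}\|_2\le2\|\theta-\theta'\|_2$ and $\|f_\theta-f_{\theta'}\|_\infty\le2N^{k/2}\|\theta-\theta'\|_2$ for all $\theta,\theta'$.

*Proof.* Put $\psi(x)=\frac12\tanh(2x)$ and $e(x)=x-\psi(x)$, so that $0\le e'(x)\le4x^2$. For $g,h\in\mathcal V$ of norm at most $2r$, Hölder's inequality gives
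$$\|e(g)-e(h)\|_2\le4(\|g\|_6^2+\|h\|_6^2)\|g-h\|_6\le32\cdot5^{3k/2}r^2\|g-h\|_2.$$
Choose $r$ so that the last coefficient is $1/2$. For $\|\theta\|_2\le r$, the map $g\mapsto\theta+Pe(g)$ is then a contraction of the ball of radius $2r$ in $\mathcal V$. Its fixed point $g_\theta$ satisfies $P\psi(g_\theta)=\theta$ and $\|g_\theta-g_{\theta'}\|_2\le2\|\theta-\theta'\|_2$.

Set $f_\theta=\psi(g_\theta)$. Property 2 follows because $\psi$ is $1$-Lipschitz and $\|g\|_\infty\le\sqrt{\dim\mathcal V}\,\|g\|_2\le N^{k/2}\|g\|_2$ on $\mathcal V$. For larger $\theta$, first project onto the ball of radius $r$, which does not increase distances. ∎

Fix a collection $\mathcal T$ of $L$ subsets of $\mathcal S$, each of size $k$, where
$$\tfrac1{20}\log(MN)\le L\le L_{\max}:=\binom{N-R}{k}.\tag{4}$$
Note that $L_{\max}=\Theta(N^k)$ is a permitted value. A *candidate* is a set $\{v\}\cup T$ with $v\in\mathcal W$ and $T\in\mathcal T$. There are $d=RL$ candidates, arranged in one *row* for each $v$.

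Put $\kappa=r/(12\sqrt L)$. For $z\in\mathbb R^d$, define a distribution $Q_z$ on records as follows. The strong attributes are uniform. Given them, the weak attributes are independent, and $X_v$ has mean $f_{\theta_v}$, where
$$\theta_v=\kappa\sum_{T\in\mathcal T}z_{v,T}\,\chi_T.$$
Suppose that every row of $z$ has norm at most $12\sqrt L$. Let $A$ be a nonempty set of at most $k+1$ attributes, at most one of them weak. By Lemma 4.2,
$$\mathbb E_{Q_z}\chi_A=\begin{cases}\kappa z_A&\text{if $A$ is a candidate,}\\0&\text{otherwise.}\end{cases}\tag{5}$$

### 4.3 The Hard Input

Put $m=\lfloor M/2\rfloor$, $\eta=10^{-4}$ and $\pi=5/L$. By (4), $\pi=o(1)$. Let $t\le s/2$ be a positive integer.

**Two hidden vectors.** Independently for each candidate $c$, draw a type $\Gamma_c$. Then draw $a_c$ and $b_c$ independently and uniformly from the intervals below.

| Type | Probability | $a_c$ | $b_c$ |
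|---|---|---|---|
| left | $(1-\pi)/2$ | $[0,1]$ | $[0,0.1]$ |
| right | $(1-\pi)/2$ | $[0,0.1]$ | $[0,1]$ |
| planted | $\pi$ | $[0.9,1]$ | $[0.9,1]$ |

Thus $a_c+b_c\ge1.8$ for planted candidates, and $a_c+b_c\le1.1$ for the others.

**Shares.** Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^d$, with average $\bar g$. For $j\le m$, put
$$Z_j=\frac{\eta a}{\sqrt m}+g_j-\bar g.$$
Define $Z_{m+1},\dots,Z_{2m}$ from $b$ in the same way, with fresh Gaussian vectors. Write $Z=(Z^a,Z^b)$ for the two groups of shares. The masks cancel, so
$$\sum_{j=1}^{2m}Z_j=\eta\sqrt m\,(a+b).\tag{6}$$

**Active records.** Each holder $j\le2m$ receives $t$ independent records from $Q_{Z_j}$.

**Filler records.** Assign $\lfloor n/2\rfloor$ of the remaining positions to $q$ and the rest to $u$, in any fixed way. Filling them independently would introduce too much noise when $n$ is large, so we use a standard limited-independence construction.

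Take a field $\mathbb F$ of characteristic two with $N\le|\mathbb F|<2N$, distinct points $e_1,\dots,e_N\in\mathbb F$, and a linear surjection $\mu:\mathbb F\to\mathbb F_2^2$. For uniform $y_0\in\mathbb F_2^2$ and $y_1,\dots,y_k\in\mathbb F$, the $N$ symbols
$$y_0+\mu(y_1e_i+\dots+y_ke_i^k)$$
are uniform and $(k+1)$-wise independent, by polynomial interpolation. Each attribute of $q$ or $u$ can be generated from one symbol. This gives blocks of $4|\mathbb F|^k=O(N^k)$ records whose $(k+1)$-way marginals are exactly those of $q$ or $u$.

For each of the two distributions, use as many full blocks as fit, and sample the leftover records independently.

Given $Z$, the holders' datasets are independent. We may regard their sampling as private randomness, so (2) also holds with $Z_j$ in place of $D_j$. If $M$ is odd, the last holder has no share.

### 4.4 Information Analysis

We use the entropy form of the geometric Brascamp–Lieb inequality [6, Proposition 3.3]. Let $u_1,\dots,u_m$ be unit vectors in a Euclidean space, with $c\sum_ju_ju_j^{\mathsf T}=\mathrm{Id}$. Write $\mathcal D(\cdot)$ for the Kullback–Leibler divergence from the standard Gaussian of the appropriate dimension. Then every random vector $V$ in this space satisfies
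$$c\sum_j\mathcal D(\langle u_j,V\rangle)\le\mathcal D(V).\tag{7}$$

The next lemma says that, up to an additive term, only a $1/m$ fraction of the information in a transcript concerns the sum of the shares.

**Lemma 4.3.** Let $Y$ be a bounded random vector in $\mathbb R^d$, independent of $g_1,\dots,g_m$. Suppose that $m$ players hold $U_j=Y/\sqrt m+g_j-\bar g$, and that all other speakers have no input. Every protocol with $I(U;\Pi)<\infty$ satisfies
$$I(Y;\Pi)\le\frac1mI(U;\Pi)+\frac12\mathbb E\|Y\|^2.$$

*Proof.* The case $m=1$ is immediate, so let $m\ge2$. We combine three inequalities.

First, given the preceding transcript, a message of player $j$ depends on $U$ only through $U_j$. It therefore carries the same information about $U$ as about $U_j$. Messages of other speakers carry none. The chain rule gives
$$I(U;\Pi)\le\sum_jI(U_j;\Pi).\tag{8}$$

Second, given $Y$, the vector $U_j$ is Gaussian with mean $Y/\sqrt m$ and covariance $(1-1/m)\mathrm{Id}$. Comparison with the centered Gaussian bounds $I(U_j;Y)$ and gives
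$$I(U_j;\Pi)\le I(U_j;\Pi\mid Y)+I(U_j;Y)\le I(U_j;\Pi\mid Y)+\frac{\mathbb E\|Y\|^2}{2(m-1)}.\tag{9}$$

Third, let $W$ be the sum-zero hyperplane in $\mathbb R^m$. The normalized projections of the coordinate vectors onto $W$ satisfy the hypothesis of (7) with $c=1-1/m$. The inequality extends to $V=(V_1,\dots,V_d)\in W^d$, with $\langle u_j,V\rangle$ taken componentwise. To see this, apply (7) to each $V_i$ given $V_{<i}$ and use the chain rule. Replacing the conditioning on $V_{<i}$ by conditioning on $\langle u_j,V_{<i}\rangle$ can only decrease the $j$-th term, by convexity.

The vector $(g_j-\bar g)_j$ is standard Gaussian in $W^d$ and independent of $Y$. Applying the extended inequality to its law given $(Y,\Pi)$, and averaging, yields
$$\Big(1-\frac1m\Big)\sum_jI(U_j;\Pi\mid Y)\le I(U;\Pi\mid Y).\tag{10}$$

Together, (8)–(10) give
$$I(U;\Pi\mid Y)\ge\Big(1-\frac1m\Big)I(U;\Pi)-\frac12\mathbb E\|Y\|^2.$$
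Since $Y$ is a function of $U$, we have $I(Y;\Pi)=I(U;\Pi)-I(U;\Pi\mid Y)$. ∎

Write $\mathcal I=I(Z;\Pi\mid\Gamma)$. This is finite because there are finitely many datasets. Given $\Gamma$, the groups $Z^a$ and $Z^b$ are independent, and they determine $a$ and $b$ respectively. Apply Lemma 4.3 to each group with the other group fixed:
$$I(a,b;\Pi\mid\Gamma)\le I(a;\Pi\mid Z^b,\Gamma)+I(b;\Pi\mid Z^a,\Gamma)\le\frac{2\mathcal I}{m}+\eta^2d.\tag{11}$$

We now adapt the direct-sum and cut-and-paste arguments of [3] to a search for many intersections.

**Lemma 4.4.** Let $\mathcal L$ be a set of at most $N$ candidates determined by $\Pi$, and let $F$ count its planted members. If $I(a,b;\Pi\mid\Gamma)\le\iota d$, then
$$\mathbb EF\le N\big(20/L+120\sqrt\iota\big).$$

*Proof.* Put $I_c=I(a_c,b_c;\Pi\mid\Gamma)$. The pairs $(a_c,b_c)$ are independent given $\Gamma$, so $\sum_cI_c\le\iota d$.

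Fix $c$ and the types of all other candidates. For $x,y\in\{0,1\}$, let $P_{xy}$ be the law of $\Pi$ when $a_c$ and $b_c$ are independent and uniform on the intervals indexed by $x$ and $y$. Here $0$ denotes $[0,0.1]$ and $1$ denotes $[0.9,1]$. The two groups generate their data independently, so (2) gives $P_{xy}(\tau)=B_x(\tau)B'_y(\tau)$ for some functions $B_x,B'_y$. Hence $P_{00}P_{11}=P_{10}P_{01}$.

The distance $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ depends only on the product $PQ$. Therefore
$$h(P_{00},P_{11})=h(P_{10},P_{01}).$$
Recall also that $h$ is at least the total variation distance, and that $h^2$ is at most the Kullback–Leibler divergence.

Let $P_{\rm l}$ be the law of $\Pi$ when $c$ has type left, and let $I_{\rm l}$ be the information between $(a_c,b_c)$ and $\Pi$ in that case. Define $P_{\rm r}$ and $I_{\rm r}$ similarly. Each of the two short intervals has probability $1/10$ under the uniform law on $[0,1]$. Consequently, for all $x,y$,
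$$h(P_{x0},P_{\rm l})\le\sqrt{10I_{\rm l}},\qquad h(P_{0y},P_{\rm r})\le\sqrt{10I_{\rm r}}.$$
The triangle inequality now gives
$$h(P_{11},P_{\rm l})\le h(P_{10},P_{01})+h(P_{00},P_{\rm l})\le3\sqrt{10I_{\rm l}}+2\sqrt{10I_{\rm r}}\le12\sqrt{I_{\rm l}+I_{\rm r}}.$$

Average over the other types. The types left and right each have probability at least $1/4$, so $\mathbb E(I_{\rm l}+I_{\rm r})\le4I_c$ and
$$\mathbb P(c\in\mathcal L\mid\text{planted})\le\mathbb P(c\in\mathcal L\mid\text{left})+24\sqrt{I_c}\le4\,\mathbb P(c\in\mathcal L)+24\sqrt{I_c}.$$
Multiply by $\pi$ and sum over $c$. By Cauchy–Schwarz, $\mathbb EF\le\pi(4N+24d\sqrt\iota)$. Finally, $\pi d=5R\le5N$. ∎

### 4.5 Accuracy Analysis

**Theorem 4.1.** There are constants $c_0,C_0>0$ with the following property. Suppose that $L$ satisfies (4), and that
$$t\le c_0s,\qquad \frac{Mt^2}{L}\ge C_0\big(Mt+\min\{n,N^k\}\big)\log N.\tag{12}$$
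If a protocol achieves excess $\alpha$ and has $\mathcal I\le c_0MNL$ on the hard input, then
$$\alpha=\Omega\!\left(\frac{N\sqrt M\,t}{n\sqrt L}\right).$$

*Proof.* Let $G$ be the output, and let $\mathcal L$ be the set of candidates that are families of $G$.

*The protocol finds few planted candidates.* Take $c_0\le10^{-9}$. Since $m\ge M/3$ and $d\ge0.9NL$, inequality (11) allows us to use Lemma 4.4 with $\iota=7c_0+\eta^2\le1.7\cdot10^{-8}$. Thus $\mathbb EF\le N/50$, and $F\le N/5$ with probability at least $9/10$.

Each row independently contains a planted candidate with probability at least $1-e^{-5}$. With probability $1-o(1)$, at least $0.85N$ rows contain one.

*The marginals encode $a+b$.* By Gaussian concentration, a given row of a given share has norm above $12\sqrt L$ with probability at most $e^{-50L}\le(MN)^{-5/2}$. With probability $1-o(1)$, equation (5) therefore applies to every share. Assume that all these events hold.

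Put $w=\lfloor n/2\rfloor/n$. Given $Z$, the expected $(k+1)$-way marginals of $\hat p$ are those of the distribution
$$\bar p=p_w+\frac tn\sum_{j=1}^{2m}(Q_{Z_j}-u).$$
Its total variation distance from $p_w$ is at most $c_0$. Every $(k+1)$-way entry of $p_w$ is at least $2^{-k-2}$, so $\bar p$ is regular for small $c_0$.

Consider a family that is not bad. By (5) and (6), its marginals under $\bar p$ and $p_w$ agree unless it is a candidate. For a candidate $c$, they differ by $2^{-k-1}x_c\chi_c$, where
$$x_c=\Delta(a_c+b_c),\qquad \Delta=\frac{\eta\kappa t\sqrt m}{n}\le c_0.$$
This leaves all proper marginals unchanged. Whichever attribute of $c$ is the child, its score therefore increases by $\varphi(x_c)$, where
$$\varphi(x)=H(p_w|_c)-H\big(p_w|_c+2^{-k-1}x\chi_c\big).$$
The function $\varphi$ does not depend on $c$, and it is convex with $\varphi(0)=0$. Writing $y=(1-w)2^{-k-1}$, we compute
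$$\varphi'(0)=2^{-k-1}\log\frac{y+3w/4}{y+w/4}.$$
This is bounded below by a positive constant. For small $c_0$, uniformly in $w$,
$$\varphi'(0)\,x\le\varphi(x)\le1.01\,\varphi'(0)\,x\qquad(0\le x\le2c_0).$$

*Missing the planted candidates is costly.* Passing from $p_w$ to $\bar p$ changes the score of a bad family by at most $2\Lambda c_0$. Choose $c_0$ so that this is at most $\gamma$. Lemma 4.1 gives
$$\ell(G;\bar p)\le\ell_0+\sum_{c\in\mathcal L}\varphi(x_c)\le\ell_0+1.01\,\varphi'(0)\Delta\,(1.1N+0.9F).$$
On the other hand, consider a canonical structure that uses a planted candidate in every row that has one. It scores at least $\ell_0+1.8\cdot0.85N\varphi'(0)\Delta$. Since $F\le N/5$,
$$\mathrm{Ex}(G;\bar p)\ge\varphi'(0)N\Delta/5.\tag{13}$$

*Sampling does not close the gap.* Given $Z$, only $O(Mt+\min\{n,N^k\})$ records are random, and they are independent. Apply Hoeffding's inequality and a union bound. With probability $1-o(1)$, all $(k+1)$-way entries of $\hat p$ and $\bar p$ differ by at most
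$$O\!\left(\frac{\sqrt{(Mt+\min\{n,N^k\})\log N}}{n}\right)=O\!\left(\frac{\Delta}{\sqrt{C_0}}\right).$$
For large $C_0$, it follows that $\hat p$ is regular and that every structure's score changes by at most $\varphi'(0)N\Delta/20$.

By (13), with probability at least $9/10-o(1)$, the input is regular and $\mathrm{Ex}(G;\hat p)\ge\varphi'(0)N\Delta/10$. On some fixed regular input, the excess is thus this large with probability above $1/3$. Since $\Delta=\Theta(\sqrt M\,t/(n\sqrt L))$, the theorem follows. ∎

### 4.6 The Cost of Privacy and of Communication

It remains to bound $\mathcal I$. We begin with pure privacy, which gives our main result.

**Theorem 4.2 (Pure privacy).** Suppose that $s\ge N\log(MN)/\varepsilon$. If an $\varepsilon$-differentially private protocol achieves excess $\alpha$, then
$$\alpha=\Omega\!\left(\min\left\{\frac{\sqrt M\,N^{k/2+2}}{n\varepsilon},\ \frac{N^{3/2}}{\sqrt{n\varepsilon}}\right\}\right).$$
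In particular, for fixed $p_{\min}$ and $s\ge N^{k+1}/\varepsilon$, the optimal excess is $\Theta\big(\sqrt M\,N^{k/2+2}/(n\varepsilon)\big)$.

*Proof.* Choose
$$L=\min\{L_{\max},\lfloor\varepsilon s/N\rfloor\},\qquad t=\lfloor c_0NL/\varepsilon\rfloor.$$
Then (4) holds, $t\le c_0s$, and $t/L=\Omega(N)$. If $L=L_{\max}$, then $N^k=O(t)$. Otherwise $t=\Omega(s)$, so $n=O(Mt)$. In both cases, (12) holds for large $N$.

The inputs generated from any two values of $Z$ can be coupled to differ in at most $Mt$ records. By group privacy, the corresponding transcript probabilities have ratio at most $e^{\varepsilon Mt}$. As in [13], this gives $\mathcal I\le\varepsilon Mt\le c_0MNL$.

Theorem 4.1 yields $\alpha=\Omega(N^2\sqrt{ML}/(n\varepsilon))$, which is the stated bound. For $s\ge N^{k+1}/\varepsilon$, the first term is the minimum, and Theorem 3.2 matches it. ∎

Group privacy is too weak when $\delta>0$. We instead use Gross's logarithmic Sobolev inequality [10]. It states that, under the standard Gaussian measure, a positive Lipschitz function $f$ satisfies
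$$\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef\le\tfrac12\mathbb E\big[\|\nabla f\|^2/f\big].$$

**Lemma 4.5.** Every $(\varepsilon,\delta)$-differentially private protocol has
$$\mathcal I=O\big(Mt^2(\varepsilon^2+\delta N^{k+1})/L\big).$$

*Proof.* Given $\Gamma$, the vector $Z$ is a $1$-Lipschitz image of a standard Gaussian vector. Indeed, the coordinates of $a$ and $b$ can be generated with the normal distribution function, and the masks lie in an orthogonal subspace. The law of $Z$ has a density, so the Lipschitz functions below are differentiable at $Z$ almost surely. Applying Gross's inequality to each transcript probability and summing gives
$$\mathcal I\le\tfrac12\mathbb E\|\nabla_z\log\mathbb P(\Pi\mid Z)\|^2.\tag{14}$$

Fix $z$ and a holder $j\le2m$, and put $S(x)=\nabla_{z_j}\log Q_{z_j}(x)$. We have
$$Q_{z_j}(x)=2^{-N}\prod_{v\in\mathcal W}\big(1+x_vf_{\theta_v}(x_{\mathcal S})\big).$$
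In a direction $e$, the derivative of its logarithm is $\sum_vx_v\,\partial_ef_{\theta_v}/(1+x_vf_{\theta_v})$. Given $x_{\mathcal S}$, the summands are independent and centered, with variances at most $\frac43(\partial_ef_{\theta_v})^2$. Lemma 4.2 therefore gives
$$\mathbb E_x\langle S(x),e\rangle^2\le6\kappa^2\|e\|^2,\qquad \|S(x)\|^2\le16\kappa^2N^{k+1},\tag{15}$$
where $x\sim Q_{z_j}$.

Let $r_i(x,\tau)$ be the probability of $\tau$ given $z$ and given that the holder's $i$-th active record is $x$, divided by $\mathbb P(\tau\mid z)$. Since $\mathbb E_xS=0$,
$$\nabla_{z_j}\log\mathbb P(\tau\mid z)=\sum_{i=1}^t\mathbb E_x\big[S(x)(r_i(x,\tau)-1)\big].$$
Write $r_i-1=g+h$, where $g$ is $r_i-1$ clipped to $[e^{-\varepsilon}-1,e^\varepsilon-1]$. Then $|g|\le2\varepsilon$. The first part of (15) and Cauchy–Schwarz give $\|\mathbb E_x[Sg]\|^2\le24\kappa^2\varepsilon^2$.

The two transcript laws in the ratio $r_i$ are mixtures over coupled inputs that differ in at most one record. Privacy in both directions gives $\mathbb E_\tau|h|\le2\delta$ for every $x$, where $\tau\sim\mathbb P(\cdot\mid z)$. Also, $\mathbb E_x|h|\le\mathbb E_x|r_i-1|\le2$ for every $\tau$. By the second part of (15),
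$$\mathbb E_\tau\|\mathbb E_x[Sh]\|^2\le64\kappa^2N^{k+1}\delta.$$
Each holder thus contributes $O(t^2\kappa^2(\varepsilon^2+\delta N^{k+1}))$ to (14), and $\kappa^2=O(1/L)$. ∎

**Theorem 4.3 (Approximate privacy).** Suppose that $s\ge N^{k+1}/\varepsilon$ and $\delta\le\varepsilon^2/N^{k+1}$. If an $(\varepsilon,\delta)$-differentially private protocol achieves excess $\alpha$, then
$$\alpha=\Omega\big(\sqrt M\,N^{(k+3)/2}/(n\varepsilon)\big).$$

*Proof.* Take $L=L_{\max}$ and $t=\lfloor cL\sqrt N/\varepsilon\rfloor$. For a small constant $c$, Lemma 4.5 gives $\mathcal I\le c_0MNL$. Conditions (12) hold because $t=o(s)$, $t/L=\Omega(\sqrt N)$ and $N^k=O(t)$. Apply Theorem 4.1. ∎

For fixed $p_{\min}$, this matches (3) up to a factor $O(\sqrt{\log(1/\delta)})$.

**Theorem 4.4 (Communication).** There is a constant $c>0$ such that the following holds for $s\ge N^{k+1}$. If the holders send at most $cMN^{k+1}$ bits in total, and the protocol achieves excess $\alpha$, then $\alpha=\Omega(N/\sqrt{MN^k})$. The protocol need not be private.

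*Proof.* Take $L=L_{\max}$ and $t=\lfloor c_0s\rfloor$, which satisfy (12). The analyst's messages carry no information given the preceding transcript. By the chain rule, $\mathcal I$ is at most the number of bits that the holders send. Apply Theorem 4.1. ∎

## 5 Discussion

We now return to the questions raised in [7], with $p_{\min}$ fixed.

- **The privacy threshold.** Condition (1) makes the effect of the noise smaller than the usual sampling error $n^{-1/2}$. For $s\ge N^{k+1}/\varepsilon$, Theorem 4.2 shows that an excess of $o(n^{-1/2})$ per attribute is achievable if and only if
$$\varepsilon=\omega\big(\sqrt{M/n}\;N^{k/2+1}\big).$$
For structure learning, the threshold can thus be improved by $N^{k/2}$ and no further. Its dependence on $M$ and $n$ was already optimal.

- **Votes and local models.** In this range, neither can beat a single release of suitably perturbed tables by more than a factor $O(\sqrt{\log N})$ in the worst case. This does not contradict the good performance of voting in the experiments of [7], which split the data by round robin. Our holders have different local distributions.

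- **Linear scoring functions.** Theorems 4.2–4.4 cover protocols that exchange any kind of local score, so a linear score cannot overcome them. The nonlinearity of mutual information is not the source of the difficulty. Under $\bar p$, it ranks the candidates in the same order as the linear statistic $\mathbb E\chi_c$.

- **Smaller datasets.** Fitzsimons [9] answers $K$ bounded queries on $s$ records from a universe of size $U$, with $\varepsilon$-privacy and expected maximum error $O(\sqrt{\log(2U)\log(2K)/(\varepsilon s)})$. If each holder releases its tables this way, the excess is $O(N^{3/2}\sqrt{M\log N/(n\varepsilon)})$. For a bounded number of holders, Theorem 4.2 is therefore tight up to $O(\sqrt{\log N})$ throughout its range.

## 6 Conclusions & Future Work

We determined, up to constant factors, how accurately holders of large datasets can learn a Bayesian network structure by private public discussion. With a trusted curator, the power of $N$ in the excess does not grow with the degree. With two or more holders, each additional parent costs a factor $\sqrt N$.

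Three questions remain open. First, our bounds do not match when there are many holders with fewer than $N^{k+1}/\varepsilon$ records each. Second, our hard input is not itself a degree-$k$ Bayesian network, and a better rate may be possible when the pooled data fit the model. Third, we do not know whether the factor $\sqrt{\log(1/\delta)}$ in (3) is necessary.
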